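# Bias-variance decomposition of regression with learned linear features near the interpolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with random linear features, the variance diverges on both sides of the interpolation threshold while the bias stays finite. Rocks and Mehta, who derived this decomposition, asked how it changes when the features are learned and the problem is non-convex. Here, we answer this question near the threshold for a two-layer linear network with shared weights, trained in both layers to a global minimum. We assume Gaussian inputs, nonzero Gaussian label noise, a linear teacher without dominant singular values, and a width that is a fixed fraction of the input dimensions. The thermodynamic limit is taken before the threshold is approached. On the underparameterized side, we prove exact leading-order formulas for the training error, test error, bias, and variance. The test error and variance diverge with the same exponent and amplitude as for *random* features. The bias stays finite, but equals that of random features redrawn with every training set. The training error vanishes with an essential singularity set by the volume of the model. On the overparameterized side, we prove that with high probability the minimum-norm interpolator has a test error that remains bounded as the threshold is approached. In this model, feature learning therefore makes the double-descent divergence one-sided.

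## I. Introduction

The test error of a statistical model is the sum of a squared bias, a variance, and irreducible noise [1]. Classically, adding parameters lowers the bias and raises the variance. Many models instead show double descent: the test error peaks at the interpolation threshold, where the training error first vanishes, and then falls again [2]. For convex models with fixed features, this peak is understood in detail [3–5].

Rocks and Mehta computed the classical bias and variance of a two-layer linear network with a random, frozen first layer [6]. They found that the peak is a divergence of the variance alone, and traced it to small eigenvalues of the Hessian. They closed by asking what becomes of this picture in non-convex models that learn their features from data.

Existing exact results for such models largely avoid the difficulty that arises at the threshold, where distant local minima compete. Wide quadratic networks can be solved because their training is a convex problem in disguise [7]. Non-convex generalized linear models have been solved under a replica stability condition or with sufficiently many samples per parameter [8, 9]. For width-limited quadratic networks and for feature selection, there are predictions from non-rigorous mean-field calculations [10–12]. A divergent lower bound for finite-width networks is known under assumptions on the trained network and its Hessian [13]. Rigorous results also exist on the solvability of random equations [14] and on the capacity of rank-constrained memories [15]. We know of no earlier proof that determines the critical test error, bias, and variance of a network whose width constraint makes training non-convex.

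Here, we give such a proof for a weight-sharing version of the network of Ref. [6].

### Summary of Major Results

All results concern global minima, under the assumptions of Sec. II.

- As the threshold is approached from the underparameterized side, the test error and variance agree to leading order with those of the random linear features model. This holds even if the network can represent the teacher exactly.
- In the same limit, the bias stays finite. If random features miss a fraction $1-\phi$ of the signal, learned features miss a fraction $(1-\phi)^2$.
- The training error vanishes exponentially in the inverse distance to the threshold. We obtain both the rate and the prefactor.
- With any fixed proportional excess of parameters, the network interpolates. Near the threshold, its test error is bounded independently of this excess.
- We prove a cavity lemma that turns a second-moment estimate with a small exponential loss into a high-probability existence statement.

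## II. Theoretical Setup

### A. Data Distribution (Teacher Model)

An input is a $d_1\times d_2$ matrix $x$, viewed as $d_2$ patches of $d_1$ pixels. Its $N_f=d_1d_2$ entries are independent standard normal variables. The label is

$$y=x\cdot\beta+\varepsilon ,$$

where the dot is the Frobenius inner product, with norm $|\cdot|$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$. The teacher is deterministic and satisfies

$$|\beta|^2\to S\ge0,\qquad \|\beta\|_{\rm op}\le K_\beta/\sqrt{d_1}\tag{1}$$

for a constant $K_\beta$. The Gaussian linear teacher of Ref. [6] satisfies this almost surely, with $S=\sigma_\beta^2\sigma_X^2$.

### B. Model Architecture (Student Model)

The first layer applies $r$ filters $W\in\mathbb R^{d_1\times r}$ to every patch. The second reads out the result with weights $w\in\mathbb R^{r\times d_2}$:

$$\hat y(x)=(W^Tx)\cdot w=x\cdot b,\qquad b=Ww .$$

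With one patch and frozen $W$, this is the model of Ref. [6]. With one patch and trained $W$, it collapses to ordinary linear regression. For $r<\min(d_1,d_2)$, the effective weights $b$ range over the non-convex cone $\mathcal C$ of matrices of rank at most $r$. Its dimension,

$$N_p=r(d_1+d_2-r),$$

is the number of independent fit parameters.

### C. Fitting Procedure

The training set $\mathcal D$ has $M$ independent points, collected in an $M\times N_f$ matrix $X$ and a label vector $\mathbf y$. We train both layers and take the ridge-less limit of weight decay. That is, $\hat b$ minimizes $|\mathbf y-Xb|^2$ over $\mathcal C$, and among minimizers has the least value of

$$\min_{Ww=b}\tfrac12\big(|W|^2+|w|^2\big)=\|b\|_* ,$$

the nuclear norm. Remaining ties are broken measurably.

### D. Model Evaluation and Bias-Variance Decomposition

The training and test errors are

$$\mathcal E_{\rm train}(b)=\tfrac1M|\mathbf y-Xb|^2,\qquad \mathcal E_{\rm test}(b)=\sigma^2+|b-\beta|^2 .$$

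As in Ref. [6], bias and variance are defined by averaging over the training set only:

$$\mathrm{Bias}^2=|\mathrm E_{\mathcal D}\hat b-\beta|^2,\qquad \mathrm{Var}=\mathrm E_{\mathcal D}|\hat b-\mathrm E_{\mathcal D}\hat b|^2 .$$

Thus $\mathrm E_{\mathcal D}\,\mathcal E_{\rm test}(\hat b)=\mathrm{Bias}^2+\mathrm{Var}+\sigma^2$.

### E. Thermodynamic Limit

All sizes tend to infinity, with $r/d_1$ and $r/d_2$ converging to limits in $(0,1)$. We call these two limits the *shape* of the network. We write

$$\alpha_p=\lim\frac{N_p}{M},\qquad \alpha_f=\lim\frac{N_f}{M},\qquad \phi=\frac{\alpha_p}{\alpha_f}\in(0,1).$$

The shape determines $\phi$. We keep the shape fixed and vary $\alpha_p$ through the sample size. "With high probability" means with probability tending to one at fixed $\alpha_p$.

## III. Analytic Expressions

Two quantities enter the solution. The first is the effective noise

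$$A=\sigma^2+(1-\phi)S .$$

The second is the volume of $\mathcal C$ inside the unit ball, relative to that of a linear space of the same dimension (cf. Ref. [16]):

$$\Theta=\prod_{j=1}^r\frac{\Gamma\big(\frac{d_1+d_2-2r+j}{2}\big)\,\Gamma\big(\frac j2\big)}{\Gamma\big(\frac{d_1-r+j}{2}\big)\,\Gamma\big(\frac{d_2-r+j}{2}\big)} .\tag{2}$$

It grows exponentially, at a rate that depends only on the shape:

$$\gamma=\lim\frac{\log\Theta}{N_p}=\lim\frac1{2N_p}\int_0^r\!\int_0^{d_1-r}\!\!\int_0^{d_2-r}\frac{dz_3\,dz_2\,dz_1}{z_1+z_2+z_3}>0 .\tag{3}$$

**Theorem 1 (underparameterized side).** *Assume the setup of Sec. II. As $\alpha_p\uparrow1$ after the thermodynamic limit,*

$$\mathcal E_{\rm train}\sim A(1-\alpha_p)\exp\!\Big(-1-\frac{2\gamma\alpha_p}{1-\alpha_p}\Big),\tag{4}$$

$$\mathcal E_{\rm test}\sim\frac{A}{1-\alpha_p},\tag{5}$$

$$\mathrm{Bias}^2\to(1-\phi)^2S,\tag{6}$$

$$\mathrm{Var}\sim\frac{A}{1-\alpha_p}.\tag{7}$$

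*Precisely, for each $\eta>0$ there is $t_0>0$ such that the following holds whenever $1-t_0<\alpha_p<1$.*

1. *With high probability, every global minimizer satisfies (4) and (5) with relative error at most $\eta$.*
2. *For all large $M$, the same bounds hold for the averaged errors and for (7). Moreover, (6) holds with absolute error at most $\eta$, and $|\mathrm E_{\mathcal D}\hat b-\phi\beta|\le\eta$.*

**Theorem 2 (overparameterized side).** *Assume the setup of Sec. II. There is a finite constant $\mathcal E_{\max}$, depending only on the shape, $\sigma$, $S$, and $K_\beta$, such that for every $\alpha_p\in(1,2]$, with high probability,*

$$\mathcal E_{\rm train}(\hat b)=0\qquad\text{and}\qquad\mathcal E_{\rm test}(\hat b)\le\mathcal E_{\max}.$$

Since deleting data preserves interpolation, the interpolation threshold lies exactly at $\alpha_p=1$. Crossing it by adding an arbitrarily small fraction of data takes the test error from at most $\mathcal E_{\max}$ to an arbitrarily large value.

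Theorem 1 holds for any choice of minimizer in $\mathcal C$. It therefore also applies when $b$ is a product of any number of matrices whose narrowest inner dimension is $r$.

## IV. Local Minima and the Volume of the Model

We next describe the mechanism. Full proofs are in the Appendices.

The cone $\mathcal C$ is a minimal submanifold: its mean curvature vanishes [17]. Consequently, the curvature contribution to the Hessian of the loss is traceless. We show that such a term cannot increase the exponential rate of the expected number of local minima.

Measure the training and test errors in units of the right-hand sides of (4) and (5), and call the results $p$ and $z$. For $p$ and $z$ of order one, the expected number of local minima is then at most

$$\exp\Big\{\frac{M-N_p}{2}\Big[\log p-I(z)+O\big(\sqrt{1-\alpha_p}\big)\Big]\Big\},\qquad I(z)=\frac1z+\log z-1 .\tag{8}$$

The function $I$ is nonnegative and vanishes only at $z=1$. There are thus no minima appreciably below $p=1$, and those near $p=1$ have $z$ near one. The volume $\Theta$ enters only through the unit of training error, so it does not affect the preferred test error.

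The main work is to show that minima near $p=1$ exist. A second-moment calculation is not sharp, because fits to the same labels are correlated. Gaussian concentration does not repair this loss at training errors as small as (4). We instead add the data points one at a time and control the accumulated loss by a Grönwall inequality.

Finally, the teacher acts on these minima as a weak field. Minimality implies that the mean response to a field is the field multiplied by the average tangent projection. For a weak field this average is close to $\phi$ times the identity, which gives $\mathrm E_{\mathcal D}\hat b\approx\phi\beta$.

## V. Comparison to the Random Linear Features Model

The table compares our results with those of Ref. [6] at the same $N_p$, $N_f$, and $M$. Here $t=1-\alpha_p$.

| Quantity | Random features [6] | Learned features |
|---|---|---|
| Training error, $t\downarrow0$ | $At$ | $At\,e^{-1-2\gamma\alpha_p/t}$ |
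| Test error and variance, $t\downarrow0$ | $A/t$ | $A/t$ |
| Squared bias, $t\downarrow0$ | $(1-\phi)S$ | $(1-\phi)^2S$ |
| Test error, $t\uparrow0$ | $A/\lvert t\rvert$ | bounded |

First, training the features lowers the training error by an exponentially large factor, with no leading-order gain in test error. For a teacher of rank $r$, linearizing the network around the teacher would predict zero bias and a test error $\sigma^2/t$. Both predictions fail when $S>0$. A fraction $1-\phi$ of the signal acts as noise, although the network could have represented it.

Second, Ref. [6] emphasizes the difference between the classical bias, with $W$ held fixed, and definitions that also average over $W$ [18, 19]. For random features, these give $(1-\phi)S$ and $(1-\phi)^2S$, respectively. For learned features, the *classical* definition gives the second value. At the level of the mean prediction, resampling the data acts like resampling the first layer.

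## VI. Conclusions

In the network studied here, the central finding of Ref. [6] survives feature learning on the underparameterized side: the variance diverges and the bias does not. Even the amplitude is unchanged. What changes is the value of the bias, the singularity of the training error, and the overparameterized side, where the divergence disappears.

These results describe global minima near the threshold. They do not give the full learning curve, or the limiting value of the test error as $\alpha_p\downarrow1$. Nor do they show that gradient descent finds these minima. These questions, and the extension to nonlinear activations, remain open here.

## Appendix A: Geometry of the Model

### 1. Notational Conventions

- We write $N=N_p$, $d=d_1$, $t=1-\alpha_p$, and $\ell=M-N$.
- Positive constants $c,C$ depend only on the shape, $\sigma$, $S$, and $K_\beta$. They may change between lines.
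- Small parameters are fixed before $M\to\infty$, and $o(\cdot)$ refers to this limit. We identify $t$, $\phi$, $S$, and $\Theta^{-2/\ell}$ with their finite-size or limiting values as convenient. This changes exponents by $o(N)$.
- We put $n(h)=\|h\|_{\rm op}/\sqrt d$, so that $|h|^2\le Cn(h)^2N$.
- At a point $u$ of rank $r$, the tangent space is $T_u$, with projection $P_u$. Then $P_u^\perp h=Q_1hQ_2$, where $Q_1,Q_2$ project onto the complements of the column and row spaces of $u$.
- We call $u$ *regular* if its singular values $s_1\ge\dots\ge s_r$ lie in $[c\sqrt d,C\sqrt d]$, with the constants supplied by Lemma 2(d).

We use standard Gaussian concentration, net, and singular value estimates as found in Ref. [20].

### 2. Volume

Integrals over $\mathcal C$ use $N$-dimensional volume. Write $u=Uw$, where $U$ is an orthonormal frame for the column space. Moving $U$ by $U_\perp B$ moves $u$ by $U_\perp Bw$. Hence

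$$du=\det(ww^T)^{(d_1-r)/2}\,dw\,dU,\tag{A1}$$

where $dU$ is the Riemannian volume on the Grassmannian. In singular value coordinates, the singular vectors are uniform and the singular values have weight

$$\prod_is_i^{m_0}\prod_{i<j}(s_i^2-s_j^2),\qquad m_0=d_1+d_2-2r .\tag{A2}$$

Define the Gaussian density ratio

$$F(v,\tau)=(2\pi\tau)^{-N/2}\int_{\mathcal C}e^{-|u-v|^2/2\tau}\,du .$$

Then $\Theta=F(0,1)$, and

$$\mathrm{vol}\{u\in\mathcal C:|u-v|^2\le\tau N\}\le(2\pi e\tau)^{N/2}F(v,\tau).\tag{A3}$$

The Grassmannian has volume $\pi^{r(d_1-r)/2}\prod_{j\le r}\Gamma(\frac j2)/\Gamma(\frac{d_1-r+j}2)$. For Gaussian $w$, $\det(ww^T)$ is a product of independent $\chi^2_{d_2-r+j}$ variables. These facts and (A1) give (2). Writing the logarithm of each factor as a double integral of $(\log\Gamma)''(z)=1/z+O(z^{-2})$ gives (3).

### 3. Local Structure

**Lemma 1.** *Let $u$ have rank $r$.*

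*(a) The second fundamental form at $u$ is traceless.*

*(b) For every $u'\in\mathcal C$, $\|P_u^\perp u'\|_*\le4|u'-u|^2/s_r(u)$.*

*Suppose also that $u$ is regular.*

*(c) The set $\mathcal B_u=\{\Delta\in T_u:n(\Delta)\le C\}$ has standard Gaussian measure at least $3/4$ in $T_u$. For $\zeta\le c$, there is a continuous map $\chi$ on $\zeta\mathcal B_u$ with $u+\Delta+\chi(\Delta)\in\mathcal C$ and $|\chi(\Delta)|\le C\zeta^2\sqrt N$.*

*(d) Uniformly in $\tau\le1$, $F(u,\tau)\le e^{C\sqrt\tau N+o(N)}$.*

*Proof.* In its singular bases, $u=\mathrm{diag}(D,0)$, and $T_u$ consists of the block matrices with $\Delta_{22}=0$. Near $u$, the cone is the graph of

$$\chi(\Delta)=\Delta_{21}(D+\Delta_{11})^{-1}\Delta_{12},$$

placed in the lower right block. The quadratic part of $\chi$ vanishes on each matrix unit, which proves (a). A standard Gaussian element of $T_u$ has operator norm $O(\sqrt d)$, so the same formula proves (c).

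For (b), let $\Delta=u'-u$. Split $u'=u_++u_-$ according to whether its singular values are at least $s_r(u)/2$. By Mirsky's inequality, $u_-$ has rank at most $4|\Delta|^2/s_r(u)^2$. Hence $\|u_-\|_*\le2|\Delta|^2/s_r(u)$. With $\dagger$ denoting the pseudoinverse, $u_+=u'u_+^\dagger u'$, so

$$Q_1u_+Q_2=(Q_1\Delta)\,u_+^\dagger\,(\Delta Q_2).$$

This matrix also has nuclear norm at most $2|\Delta|^2/s_r(u)$.

For (d), use (A1) and $|Uw-u|^2=|w-U^Tu|^2+|(I-UU^T)u|^2$. Put $w=U^Tu+\sqrt\tau g$. Since $s_i(U^Tu)\le s_i(u)$, Mirsky's inequality gives

$$\det(ww^T)^{(d_1-r)/2}\le(\det D)^{d_1-r}e^{C\sqrt\tau\,d\,|g|}.$$

By Gaussian concentration, the $w$ integral is at most $(2\pi\tau)^{rd_2/2}(\det D)^{d_1-r}e^{C\sqrt\tau N}$.

Now parameterize $U$ by normal coordinates $B\in\mathbb R^{(d_1-r)\times r}$ centered at the column space of $u$. The singular values $\vartheta_i\in[0,\pi/2)$ of $B$ are the principal angles, and [21]

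$$\frac{dU}{dB}=\prod_{i<j}\frac{\sin^2\vartheta_i-\sin^2\vartheta_j}{\vartheta_i^2-\vartheta_j^2}\prod_i\Big(\frac{\sin\vartheta_i}{\vartheta_i}\Big)^{|d_1-2r|}.$$

Form $Y$ from $B$ by replacing each $\vartheta_i$ with $f(\vartheta_i)$, where

$$f(\vartheta)=(1-1/d)\sin\vartheta+\frac{2\vartheta}{\pi d}\le\sin\vartheta .$$

The Jacobian $dY/dB$ is the expression above with $f$ in place of $\sin$, multiplied by $\prod_if'(\vartheta_i)$. Values and increments of $f$ are at least $1-1/d$ times those of $\sin$, and $f'\ge2/(\pi d)$. Therefore $dU\le e^{O(d\log d)}dY$.

Since $|(I-UU^T)u|\ge|YD|$, the $U$ integral is at most $e^{o(N)}(2\pi\tau)^{r(d_1-r)/2}(\det D)^{-(d_1-r)}$. Multiplying the two bounds proves (d). ∎

### 4. Response to a Field

Let $\mu_h$ be the probability measure on $\mathcal C$ with density proportional to $e^{-|u-h|^2/2}$, and let $\mathrm E_h$ denote its expectation. Set

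$$\Lambda(h)=\log\mathrm E_0e^{h\cdot u},\qquad\Psi(h)=\tfrac12|h|^2-\Lambda(h).$$

Because $\mathcal C$ is a cone,

$$F(v,\tau)=\Theta\,e^{-\Psi(v/\sqrt\tau)}.\tag{A4}$$

Part (a) below is the Gaussian form of the monotonicity formula for minimal submanifolds [22].

**Lemma 2.**

*(a) $\Psi(\lambda h)$ is nondecreasing in $\lambda\ge0$, and $0\le\Psi(h)\le|h|^2/2$.*

*(b) $\Psi(h)=\frac12(1-\phi)|h|^2+O(n(h)^3N)$.*

*(c) For $|a|=1$ and $\lambda\ge0$,*
$$\log\mathrm E_he^{\lambda a\cdot(u-\phi h)}\le Cn(h)\lambda(|h|+\lambda)+\lambda^2/2 .$$

*(d) Uniformly over $n(h)\le1$, a sample from $\mu_h$ is regular with high probability.*

*Proof.* By Lemma 1(a), the tangential divergence of the vector field $a\,e^{-|u-h|^2/2}$ integrates to zero. The singular set contributes no boundary term, since by (A2) the weighted volume of $\{s_r\le\delta\}$ is $O(\delta^{m_0+1})$. As $P_uu=u$, we obtain

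$$\nabla\Lambda(h)=\mathrm E_hu=\mathrm E_h[P_u]\,h .\tag{A5}$$

Thus $\frac{d}{d\lambda}\Psi(\lambda h)=\lambda\,\mathrm E_{\lambda h}|P_u^\perp h|^2$, proving (a).

Under $\mu_0$, the projections $Q_1,Q_2$ are independent and uniform, so $\mathrm E_0P_u=\phi I$. For $|a|=1$, the variable $a\cdot P_uh$ is a $C\|h\|_{\rm op}$-Lipschitz function of two independent Haar rotations. A $1$-Lipschitz function of these rotations is sub-Gaussian with variance proxy $C/d$ [23]. Hence $a\cdot P_uh$ has variance proxy $Cn(h)^2$.

By (A5) and $\Lambda\ge0$, the relative entropy of $\mu_{h'}$ with respect to $\mu_0$ is at most $|h'|^2$. The entropy inequality now gives

$$\big|\mathrm E_{h'}[P_u]h-\phi h\big|\le Cn(h)|h'| .$$

Integrating (A5) from $0$ to $h$ proves (b). Integrating from $h$ to $h+\lambda a$, and using $a\cdot P_ua\le1$, proves (c).

For (d), condition on the singular vectors. The singular values have density proportional to (A2) times $\prod_ie^{-s_i^2/2+a_is_i}$, with $|a_i|\le\sqrt d$. Compare this with the singular values of an $r\times(r+k)$ Gaussian matrix with entry variance $v$. Their density is proportional to

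$$\prod_is_i^ke^{-s_i^2/2v}\prod_{i<j}(s_i^2-s_j^2).$$

This density is log-supermodular on the ordered chamber. By the FKG inequality, multiplying it by an increasing function makes it stochastically larger, and by a decreasing function smaller [24].

The ratio of our density to this one increases in every coordinate if $k=\lceil m_0/2\rceil$ and $v$ is a small constant. It decreases if $k=m_0+d$ and $v=2$. In both cases $k\asymp d$, so all singular values of the Gaussian matrix are of order $\sqrt d$ with high probability. ∎

## Appendix B: Counting Local Minima

Let $t>0$ be small, so that $N<M\le N_f$. Write

$$E_*=At\,e^{-1}\Theta^{-2/\ell},$$

which is the right-hand side of (4).

By counting dimensions, almost surely $X$ annihilates no nonzero point of $\mathcal C$, and $\mathbf y\notin X\mathcal C$. A global minimizer therefore exists, and its residual $\rho=\mathbf y-Xb$ is nonzero. It has rank exactly $r$. Otherwise every rank-one perturbation would be allowed, forcing $X^T\rho=0$, which is impossible because $X$ has rank $M$.

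It thus suffices to count local minima of rank $r$. We use the Kac–Rice formula [25], as was done for other learning problems in Ref. [9].

### 1. Density of Minima

**Lemma 3.** *Uniformly in $E>0$ and in Borel sets $B$ of rank-$r$ matrices, the expected number of local minima in $B$ with training error at most $E$ is at most*

$$e^{o(N)}\Big(\frac M{2\pi e}\Big)^{N/2}\Big(\frac{eE}{t^2}\Big)^{\ell/2}\int_B\mathcal E_{\rm test}(b)^{-(M-1)/2}\,db .$$

*Proof.* Let $\det_+$ equal the determinant on positive semidefinite matrices and zero elsewhere. Where $\rho\ne0$, the tangential gradient $-P_bX^T\rho$ is a submersion as a function of $(X,\mathbf y)$. Its zeros are therefore almost surely nondegenerate. By the Kac–Rice formula, the density of minima at $b$, given $\rho$, is the density of the gradient at zero times the conditional mean of $\det_+H$. Here $H$ is the Hessian on $\mathcal C$.

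Put $v=\beta-b$ and $\mathcal E=\sigma^2+|v|^2$, so that $\rho\sim\mathcal N(0,\mathcal EI_M)$. Given $\rho$, the rows of $X$ are independent with means $\rho_av/\mathcal E$. Their tangential parts have covariance

$$\Sigma=I-(P_bv)(P_bv)^T/\mathcal E,\qquad\det\Sigma\ge\sigma^2/\mathcal E .$$

The density of the gradient is thus at most $(2\pi|\rho|^2)^{-N/2}\sqrt{\mathcal E}/\sigma$.

Split $X$ into its components along $\rho$ and orthogonal to $\rho$. Given also that the gradient vanishes, $H=\mathcal W+Y$, where $\mathcal W$ is Wishart with $M-1$ degrees of freedom and covariance $\Sigma$. The matrix $Y$ is minus the second fundamental form paired with $X^T\rho$. It is independent of $\mathcal W$, and traceless by Lemma 1(a).

Let $\mathcal W'$ be a standard Wishart matrix of size $N-1$ with $M-1$ degrees of freedom. Both its density and $\det_+$ are log-concave. By Prékopa's theorem, $Y'\mapsto\mathrm E\det_+(\mathcal W'+Y')$ is log-concave. It is also invariant under orthogonal conjugation, so at fixed trace it is largest at a scalar matrix.

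At $Y'=0$ its value is $(M-1)!/\ell!$. Along $Y'=\lambda I$, its right logarithmic derivative at zero is $\mathrm E[\det\mathcal W'\,\mathrm{Tr}\,\mathcal W'^{-1}]/\mathrm E\det\mathcal W'=(N-1)/(\ell+1)$. Log-concavity therefore gives, for every symmetric $Y'$,

$$\mathrm E\det\nolimits_+(\mathcal W'+Y')\le\frac{(M-1)!}{\ell!}\,e^{\mathrm{Tr}\,Y'/(\ell+1)}.\tag{B1}$$

Choose the first basis vector along $P_bv$, and let $H'$ be the complementary block of $H$. Fischer's inequality gives $\det_+H\le(H_{11})_+\det_+H'$. Given $Y$, these two factors are independent. Moreover,

$$\mathrm E(H_{11})_+\le(\ell+1)\,e^{Y_{11}/(\ell+1)}\,\mathrm Ee^{\chi^2_{M-1}/(\ell+1)},$$

and the last expectation tends to $e^{1/t}$. The block $Y'$ has trace $-Y_{11}$, so the dependence on $Y$ cancels against (B1). Hence $\mathrm E\det_+H\le e^{o(N)}M!/\ell!$.

Finally, bound the density of $\rho$ by $(2\pi\mathcal E)^{-M/2}$ and use

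$$\int_{|\rho|^2\le ME}|\rho|^{-N}d\rho=\frac{2\pi^{M/2}}{\Gamma(M/2)}\frac{(ME)^{\ell/2}}{\ell}.$$

Stirling's formula gives the claim. ∎

### 2. Location of the Lowest Minima

**Proposition 4.** *For each $\eta\in(0,1/2)$ there is $\eta'>0$ such that the following holds for all small $t$. Fix any deterministic sequence of unit matrices $a$. With high probability, no rank-$r$ local minimum has training error below $(1-\eta)E_*$, and each one with training error at most $(1+\eta')E_*$ satisfies*

$$|t\,\mathcal E_{\rm test}(b)/A-1|\le\eta,\qquad a\cdot(b-\phi\beta)\le\eta .$$

*Proof.* Divide the test errors into consecutive shells of relative width $1/N$, starting at $\sigma^2$. Let $B$ lie in the shell with lower endpoint $zA/t$. Put $\tau=zA/(tN)$ and $h=\beta/\sqrt\tau$. By (A4),

$$\mathrm{vol}\,B\le C(2\pi e\tau)^{N/2}\,\Theta\,e^{-\sigma^2/2\tau-\Psi(h)}\mu_h(B/\sqrt\tau).$$

Apply Lemma 3 with $E=pE_*$, and use $(M/N)^{N/2}\le e^{\ell/2}$. The expected count is at most

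$$e^{o(N)}\sqrt z\,\Big(\frac{ep}z\Big)^{\ell/2}e^{-\sigma^2/2\tau-\Psi(h)}\,\mu_h(B/\sqrt\tau).\tag{B2}$$

Suppose $p\le2$. Since $\sigma^2/2\tau\ge c\ell/z$ and $\Psi\ge0$, shells with $z$ below a small constant contribute at most $e^{-\ell+o(N)}$ in total. For the other shells, (1) and Lemma 2(b) give

$$\frac{\sigma^2}{2\tau}+\Psi(h)=\big(1+O(\sqrt t)\big)\frac{\ell}{2z}.$$

Thus (B2) is at most $e^{o(N)}\sqrt z\,\mu_h(B/\sqrt\tau)$ times (8). The sum over shells converges and costs only $e^{o(N)}$. Taking $p=1-\eta$ proves the first claim. Taking $p=1+\eta'$, with $\eta'$ a small multiple of $\eta^2$, excludes $|z-1|>\eta$.

For the remaining shells, let $B$ be the part where $a\cdot(b-\phi\beta)>\eta$. Lemma 2(c), with $\lambda=\eta/(2\sqrt\tau)$, gives

$$\mu_h(B/\sqrt\tau)\le e^{-(c\eta^2-C\sqrt t)\ell}.$$

These parts are therefore excluded as well. ∎

### 3. Uniform Integrability

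The training error of $\hat b$ is at most $|\mathbf y|^2/M$. For large $Z$, this exceeds $\sqrt Z$ with probability at most $e^{-cM\sqrt Z}$.

Apply (B2) with $pE_*=\sqrt Z$, drop its last two factors, and sum over $z\ge Z$. We find $\mathrm P(\mathcal E_{\rm test}(\hat b)\ge ZA/t)\le Z^{-3}$ for all large $M$ and all $Z$ above a constant depending on $t$. Hence, at fixed $t$,

$$\limsup_{M\to\infty}\mathrm E_{\mathcal D}\big[\mathcal E_{\rm train}(\hat b)^2+\mathcal E_{\rm test}(\hat b)^2\big]<\infty .\tag{B3}$$

## Appendix C: A Cavity Lemma

This appendix does not depend on the network. It combines the transfer from a planted model [26] with the addition of constraints one at a time, as used for perceptrons [27, 28].

Let $G$ have $M$ independent standard Gaussian rows $g_a$. Fix $\kappa\in(0,1)$. For a unit vector $\omega$, set

$$k(z)=\kappa^{-1}e^{-(\kappa^{-2}-1)z^2/2},\qquad K_m(\omega)=\prod_{a\le m}k(g_a\cdot\omega).$$

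The *planted law* $\mathrm P_\omega$ has density $K_M(\omega)$ with respect to the original law. Under it, the rows have covariance $I-(1-\kappa^2)\omega\omega^T$. Writing $R=\omega\cdot\omega'$ for the overlap, a Gaussian integral gives

$$\mathrm E_\omega K_m(\omega')=\psi(R)^m,\qquad\psi(R)=\big[1-(1-\kappa^2)^2R^2\big]^{-1/2}.\tag{C1}$$

Note that $1\le\psi(R)\le\min\{\kappa^{-1},(1-R^2)^{-1/2}\}$.

### 1. Adding One Data Point

**Lemma 5.** *For each $\eta>0$ there is $\eta'=\eta'(\eta,\kappa)>0$ with the following property. If $q\le1/2$ and a probability measure $\nu$ on a unit sphere satisfies $\nu^{\otimes2}(|R|>q)\le\eta'$, then*

$$\mathrm E\log\int k(g\cdot\omega)\,d\nu(\omega)\ge-q^2-\eta .$$

*Proof.* For a centered Gaussian vector $z$ with $n\times n$ correlation matrix $Q$, let

$$\Phi(Q)=\mathrm E\log\frac1n\sum_ik(z_i).$$

This is continuous in $Q$. Suppose all off-diagonal entries equal $a\in[0,1/2]$, and write $z_i=\sqrt a\,z_0+\sqrt{1-a}\,z_i'$ with independent standard normals. By Jensen's inequality and the law of large numbers, $\Phi$ increases with $n$ to

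$$-\tfrac12\log(1-p)-\frac p{2(1-p)}\ge-a^2,\qquad p=(1-\kappa^2)a .$$

By Dini's theorem, the convergence is uniform in $a$. We can therefore choose $n$ and $\iota>0$, independently of $q$, such that $\Phi(Q)\ge-q^2-\eta/2$ whenever the off-diagonal entries lie in $[-2\iota,q]$ and differ by at most $\iota$.

Draw $J$ independent points from $\nu$. By Jensen's inequality, replacing $\nu$ by their empirical measure can only lower the expected logarithm. With probability at least $1-J^2\eta'$, all their overlaps are at most $q$.

Color each pair by the interval of length $\iota$ containing its overlap. Fix a multiple $n'$ of $n$ with $n'>1+1/\iota$. By Ramsey's theorem, all but a bounded number of the points split into monochromatic groups of size $n'$. Gram matrices are positive semidefinite, so all overlaps within such a group are at least $-2\iota$.

Split these groups into groups of size $n$ and use concavity of the logarithm. Each group contributes at least $-q^2-\eta/2$. Leftover points, and all points on the exceptional event, contribute at least $\mathrm E\log k(z_0)>-\infty$. Choose $J$ large and then $\eta'$ small. ∎

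### 2. Adding All Data Points

All families of events below are jointly measurable in $\omega$ and $G$.

**Lemma 6.** *Fix $c_0\in(0,1]$, $L=4e^{2/c_0}$, $0<\delta\le c_0/(4L)$, and $\kappa\in(0,1)$. For each $M$, let $\nu$ be a probability measure on a set $\mathcal S$ of unit vectors. Suppose that for each $\omega\in\mathcal S$ and $m\le M$ there is an event $J_{\omega,m}$, depending on the first $m$ rows, such that $\mathrm P_\omega(J_{\omega,m}^c)\le e^{-L\delta M}$ and*

$$\mathrm E_\omega\Big[\mathbf 1_{J_{\omega,m}}\int K_m(\omega')\,e^{M\min(c_0R^2,\,L\delta)}\,d\nu(\omega')\Big]\le e^{\delta M}.\tag{C2}$$

*Let $\Omega_\omega$ be events with $\mathrm P_\omega(\Omega_\omega^c)\le e^{-L\delta M}$. Then, with high probability under the original law, $\Omega_\omega$ occurs for some $\omega\in\mathcal S$.*

The constant $L$ does not depend on $\kappa$. This is what allows exponentially small training errors.

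*Proof.* Define

$$Z_m=\int K_m\,d\nu,\qquad d\nu_m=K_m\,d\nu/Z_m,\qquad\lambda_m=\max(0,-\log Z_m)/M .$$

By Markov's inequality, with high probability the following bounds hold for all $m\le M$:

$$\int K_m(\omega)\mathbf 1_{J_{\omega,m}^c}\,d\nu\le M^2e^{-L\delta M},$$

$$\iint K_m(\omega)K_m(\omega')\mathbf 1_{J_{\omega,m}}e^{M\min(c_0R^2,\,L\delta)}\,d\nu\,d\nu\le M^2e^{\delta M}.$$

Stop at the first $m$ at which one of them fails or $2(\lambda_m+\delta)>L\delta$. Before this time, $q_m^2:=2(\lambda_m+\delta)/c_0$ is at most $1/4$. The two bounds then give

$$\nu_m^{\otimes2}(|R|>q_m)\le2M^2e^{-\delta M}.$$

By Lemma 5, the conditional mean of $\log(Z_{m+1}/Z_m)$ is at least $-q_m^2-o(1)$, uniformly in $m$.

This increment lies between $-\int(g_{m+1}\cdot\omega)^2d\nu_m/(2\kappa^2)$ and $\log(1/\kappa)$, so its conditional second moment is bounded. By Doob's inequality, the martingale part of $\log Z_m$ is uniformly $o(M)$ with high probability. Up to and including the stopping time, we therefore have

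$$\lambda_m\le o(1)+\frac2{c_0M}\sum_{j<m}(\lambda_j+\delta).$$

Grönwall's inequality gives $\lambda_m+\delta\le(\delta+o(1))e^{2/c_0}<L\delta/2$. With high probability the process thus never stops, and $Z_M\ge e^{-L\delta M/2}$.

On the other hand, Markov's inequality gives $\int K_M\mathbf 1_{\Omega_\omega^c}\,d\nu\le Me^{-L\delta M}$ with high probability. This is smaller than $Z_M$. ∎

## Appendix D: Existence of Low Minima and Proofs of the Theorems

### 1. The Trial Measure

Fix a small $\theta>0$ and rescale by $\tau_0=A/(\theta N)$:

$$b=\sqrt{\tau_0}\,u,\qquad h=\beta/\sqrt{\tau_0},\qquad\sigma_0=\sigma/\sqrt{\tau_0}.$$

Then $n(h)\le C\sqrt\theta$ and $c\theta N\le\sigma_0^2\le\theta N$. By Lemma 2(b),

$$\Psi(h)+\sigma_0^2/2=\theta N/2+O(\theta^{3/2}N).\tag{D1}$$

Let $G=(X,\boldsymbol\varepsilon/\sigma)$, a standard Gaussian matrix. Define

$$V(u)=|u-h|^2+\sigma_0^2,\qquad\omega(u)=\frac{(h-u,\sigma_0)}{\sqrt{V(u)}},\qquad\rho(u)=\sqrt{V(u)}\,G\omega(u).$$

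The training error at $b$ is $\tau_0|\rho(u)|^2/M$. The map $u\mapsto\omega(u)$ is injective.

Under $\mu_0$, the variable $|u|^2$ is $\chi^2_N$, and $h\cdot u$ is sub-Gaussian with variance proxy $|h|^2$. The density $d\mu_h/d\mu_0$ has $L^2$ norm at most $e^{|h|^2}$. By the Cauchy–Schwarz inequality and Lemma 2(d), a sample from $\mu_h$ satisfies, with high probability,

$$u\text{ is regular},\qquad\big||u|^2-N\big|\le C\sqrt\theta N,\qquad|h\cdot u|\le C\theta N .$$

Choose a number $V=N(1+O(\sqrt\theta))$ such that these conditions and $V\le V(u)\le V+1$ hold together with probability at least $c/N$. Let $\nu$ be $\mu_h$ conditioned on this set $\mathcal S$. Using $e^{-V/2}\le(eV/N)^{-N/2}$, we get

$$\frac{d\nu}{du}\le\Theta^{-1}\Big(\frac{2\pi eV}N\Big)^{-N/2}e^{\Psi(h)+\sigma_0^2/2+o(N)}.\tag{D2}$$

**Lemma 7.** *There is a constant $c_0\in(0,1]$ such that, for small $\theta$, uniformly in $u\in\mathcal S$ and $R\in[-1,1]$,*

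$$\nu\{u':|\omega(u)\cdot\omega(u')-R|\le1/N\}\le\big(1-R^2+o(1)\big)^{N/2}e^{-3c_0R^2N+C\theta^{3/2}N}.$$

*Proof.* Put $v=h+R(u-h)$. Each point being counted satisfies

$$|u'-v|^2=(1-R^2)V-(1-R)^2\sigma_0^2+o(N)\le\tau N,$$

where $\tau=(1-R^2)\big[V-(1-2|R|)\sigma_0^2\big]/N+o(1)$. By (A3), (A4), and (D2), the measure of these points is at most

$$\big(1-R^2+o(1)\big)^{N/2}\exp\big[\Psi(h)-\Psi(v/\sqrt\tau)+C(\theta|R|+\theta^{3/2})N\big].$$

The definition of $\mathcal S$ gives $n(v)\le C(|R|+\sqrt\theta)$ and

$$|v|^2=|h|^2+R^2N+O\big((\theta|R|+\sqrt\theta R^2)N\big).$$

For $|R|\le1/2$ we have $\tau=1+O(R^2+\sqrt\theta)$, so Lemma 2(b) gives

$$\Psi(v/\sqrt\tau)-\Psi(h)=\tfrac12(1-\phi)R^2N+O\big((|R|+\sqrt\theta)^3N\big).$$

This proves the claim when $|R|$ is below a small constant $R_1$.

For $|R|\ge R_1$ and small $\theta$, we have $|v|^2\ge R_1^2N/2$, $n(v)\le C$, and $\tau\le2$. For a sufficiently small constant $\lambda$, Lemma 2(a,b) gives $\Psi(v/\sqrt\tau)\ge\Psi(\lambda v)\ge cN$. Since $\Psi(h)\le C\theta N$, the claim follows. ∎

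### 2. The Underparameterized Side

**Proposition 8.** *For each $\eta\in(0,1/4)$ and all sufficiently small $t>0$, with high probability $\min_{\mathcal C}\mathcal E_{\rm train}\le(1+C\eta)E_*$.*

*Proof.* We apply Lemma 6 with

$$\theta=t,\qquad\kappa^2=(1+\eta)\frac te\,\Theta^{-2/\ell},\qquad\delta=Ct^{3/2}.$$

Put $\zeta=\kappa/t^3$. By (3), $\zeta\le e^{-c/t}$. Also $L\delta M=O(\sqrt t\,\ell)$, so planted failure probabilities of size $e^{-c\eta^2\ell}$ are sufficient.

Fix $u\in\mathcal S$, and write $\omega=\omega(u)$ and $T=T_u$. Let $\omega_\perp$ be the component of $\omega$ orthogonal to $T\oplus\{0\}$. Its last coordinate shows that $|\omega_\perp|^2\ge ct$. Steps 1–3 verify (C2), and Step 4 constructs $\Omega_\omega$.

**Step 1: Distant points.** Suppose $R\le1-t^2$. The last coordinate of $\omega$ ensures $1+R\ge ct$, so $1-R^2\ge t^2$. By convexity,

$$(1-R^2)^{-\ell/2}\le e^{Ct\log(1/t)R^2N}\le e^{c_0R^2N}.$$

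Use (C1) and sum Lemma 7 over a grid of spacing $1/N$. Since $M\le2N$, this region contributes at most $e^{\delta M}/2$ to (C2), provided the constant in $\delta$ is large enough.

**Step 2: Intermediate distances.** Suppose $1-R\le t^2$. We have $|u'-u|^2=2(1-R)V+o(N)$. By (A3), Lemma 1(d), (D1), and (D2), the points with overlap at least $R$ have measure at most

$$\Theta^{-1}\big(1-R^2+o(1)\big)^{N/2}e^{C\ell}.$$

Consequently, for every $m\le M$,

$$\int_{\zeta^2\le1-R\le t^2}\psi^m\,d\nu\le\Theta^{-1}\zeta^{-\ell}e^{C\ell}\le(Ct^{5/2})^\ell\le e^{-\ell}.$$

If $m\le N+\ell/2$, the same estimate covers the closest points too:

$$\int_{1-R\le t^2}\psi^m\,d\nu\le\Theta^{-1}\kappa^{-\ell/2}e^{C\ell}\le\Theta^{-1/2}(C/t)^{\ell/4}\le e^{-\ell}.$$

These terms remain $o(1)$ after multiplication by $e^{L\delta M}$. For $m\le N+\ell/2$, we may therefore take $J_{\omega,m}$ to be the sure event.

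**Step 3: Nearby points.** It remains to treat $1-R\le\zeta^2$ and $j:=m-N\in[\ell/2,\ell]$. Here $|u'-u|\le2\zeta\sqrt N$. In this step, $G$, $X$, and $\rho$ use only the first $m$ rows.

By Lemma 1(b), the normal components $P_u^\perp u'$ of these points form a set of Gaussian width at most $C\zeta^2N$. By Sudakov's inequality, this set has a net $\{z_i\}$ of radius $\zeta^{3/2}\sqrt N$ and size at most $e^{C\zeta N}$. Each nearby point thus lies within $\zeta^{3/2}\sqrt N$ of one of the planes $\Pi_i=u+z_i+T$.

Let $X_T$ be the restriction of $X$ to $T$. Define $J_{\omega,m}$ by the conditions

$$\|G\|_{\rm op}\le C\sqrt N,\qquad|G\omega|\le2\kappa\sqrt M,\tag{D3}$$

$$\det(X_T^TX_T)\ge e^{-\eta\ell/10}\,\frac{m!}{j!},\qquad\min_{v\in\Pi_i}|\rho(v)|^2\ge\Big(1-\frac\eta{10}\Big)j\kappa^2V\ \text{ for all }i .$$

We first bound the planted probability of failure. Conditions (D3) fail with probability at most $e^{-cM}$. The covariance of a row of $X_T$ has determinant at least $ct$, so

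$$\mathrm E_\omega\det(X_T^TX_T)^{-1}\le\frac{(j-2)!}{ct\,(m-2)!}.$$

Markov's inequality then controls the determinant.

The minimum over $\Pi_i$ is a least-squares residual. It equals a $\chi^2_j$ variable times the variance of $g\cdot(\sqrt V\omega_\perp-z_i)$ conditional on the tangential part of $g$. The conditional precision matrix of the remaining coordinates is $I+(\kappa^{-2}-1)\omega_\perp\omega_\perp^T$. This variance is therefore at least

$$\frac{\kappa^2\big(\sqrt V|\omega_\perp|-|z_i|\big)^2}{\kappa^2+|\omega_\perp|^2}\ge\kappa^2V\big(1-C\zeta/\sqrt t\big).$$

A union bound over the planes gives $\mathrm P_\omega(J_{\omega,m}^c)\le e^{-c\eta^2\ell}$.

Now work on $J_{\omega,m}$, and put $f(v)=e^{-|\rho(v)|^2/2\kappa^2V}$. For nearby $u'\in\mathcal S$, (D3) gives

$$K_m(\omega(u'))\le\kappa^{-m}f(u')\,e^{C\zeta^2N}.$$

We transfer the integral of $f$ to the planes by smoothing at variance $\tau_1=\zeta^{5/2}$. If $u'$ is assigned to $\Pi_i$, then

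$$\int_{v\in\Pi_i,\ |v-u'|\le2\sqrt{\tau_1N}}(2\pi\tau_1)^{-N/2}e^{-|v-u'|^2/2\tau_1}\,dv\ge e^{-\sqrt\zeta N}.$$

For the points $v$ in this integral, $|v-u|\le3\zeta\sqrt N$, and (D3) gives $f(u')\le f(v)e^{C\zeta^{1/4}t^{-6}N}$. They also satisfy

$$F(v,\tau_1)\le F(v,\zeta)\le e^{C\sqrt\zeta N}F\big(u,(1+\sqrt\zeta)\zeta\big)\le e^{C\sqrt\zeta N}.$$

The first inequality is Lemma 2(a), and the last is Lemma 1(d). The middle one follows from $|u''-v|^2\ge|u''-u|^2/(1+\sqrt\zeta)-|v-u|^2/\sqrt\zeta$, valid for all $u''$.

For small $t$, all these errors together are below $e^{t^2N}$. Exchanging the integrals over $u'$ and $v$ yields

$$\int_{\rm nearby}f(u')\,du'\le e^{t^2N}\sum_i\int_{\Pi_i}f(v)\,dv\le(2\pi\kappa^2V)^{N/2}\sqrt{\frac{j!}{m!}}\;e^{-j/2+\eta\ell/10+2t^2N}.$$

Insert (D1) and (D2), and apply Stirling's formula. Since $j/m\le t$ and $(N/m)^{N/2}=e^{-j/2+O(t\ell)}$, we obtain

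$$\int_{\rm nearby}K_m\,d\nu\le\Theta^{-1}e^{\ell/2}\Big(\frac t{e^2\kappa^2}\Big)^{j/2}e^{(\eta/10+C\sqrt t)\ell}.$$

The right side is largest at $j=\ell$, where it equals

$$(1+\eta)^{-\ell/2}e^{(\eta/10+C\sqrt t)\ell}\le e^{-\eta\ell/4}.$$

This is again $o(1)$ after multiplication by $e^{L\delta M}$, which completes the verification of (C2).

**Step 4: Descent from the planted point.** Let $\Omega_\omega$ be the event that some $u'\in\mathcal C$ has $|\rho(u')|\le(1+3\eta)\kappa\sqrt{\ell V}$.

Under $\mathrm P_\omega$, write $G=G_0+\xi\omega^T$, where $\xi=G\omega\sim\mathcal N(0,\kappa^2I_M)$ is independent of $G_0$. Let $X_0$ consist of the first $N_f$ columns of $G_0$. Its restriction $X_{0,T}$ has row covariance at least $ctI$.

The smallest singular value of a standard Gaussian $M\times N$ matrix is below $a(\sqrt M-\sqrt{N-1})$ with probability at most $(Ca)^{\ell+1}+e^{-cM}$ [29]. Take $a=C\sqrt t$. Outside an event of probability $e^{-\ell}$,

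$$s_{\min}(X_{0,T})\ge t^2\sqrt N,\qquad\|X_0\|_{\rm op}\le C\sqrt N .$$

Fix such an $X_0$, and consider the $\sqrt V$-Lipschitz function

$$\varrho(\xi)=\min\big\{|\sqrt V\xi-X_0\Delta|:\ u+\Delta\in\mathcal C,\ |\Delta|\le C\zeta\sqrt N\big\}.$$

The tangential least-squares step $\Delta=\sqrt VX_{0,T}^\dagger\xi$ leaves a squared residual $\kappa^2V\chi^2_\ell$. It is a centered Gaussian vector with covariance at most $\zeta^2I$. By Anderson's inequality, it lies in $\zeta\mathcal B_u$ with probability at least $3/4$.

Adding the correction of Lemma 1(c) changes the residual by at most $C\zeta^2N$. Hence the median of $\varrho$ is at most $(1+\eta)\kappa\sqrt{\ell V}$. By Gaussian concentration, $\varrho\le(1+2\eta)\kappa\sqrt{\ell V}$ except with probability $e^{-\eta^2\ell/2}$.

When $|\xi|\le2\kappa\sqrt M$, replacing $X_0$ by $X$ adds at most $C\kappa\zeta N$ to the residual. Thus $\mathrm P_\omega(\Omega_\omega^c)\le e^{-c\eta^2\ell}$.

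Lemma 6 now gives, with high probability, a point whose training error is at most

$$(1+3\eta)^2\,\frac{\tau_0\kappa^2\ell V}M=(1+3\eta)^2(1+\eta)\frac VN\,E_*\le(1+C\eta)E_* .\qquad∎$$

**Proof of Theorem 1.** By Proposition 8, the global minimum lies below the level $(1+\eta')E_*$ of Proposition 4 when $t$ is small. Proposition 4 then gives (4) and (5) for every global minimizer. The averaged versions follow from (B3).

Next, choose $a$ to be the unit matrix in the direction of $\mathrm E_{\mathcal D}\hat b-\phi\beta$. This choice is deterministic. Proposition 4 and (B3) give $|\mathrm E_{\mathcal D}\hat b-\phi\beta|\le\eta+o(1)$. Since $\eta$ is arbitrary, (6) follows. Subtracting the bounded bias and noise from the mean test error gives (7). ∎

### 3. The Overparameterized Side

**Proof of Theorem 2.** Now $M\le N$, so $\psi(R)^m\le(1-R^2+\kappa^2R^2)^{-N/2}$. For every fixed $\kappa$, Lemma 7 gives (C2) with $\delta=C\theta^{3/2}$ and with $J_{\omega,m}$ the sure event. Fix $\theta$ small enough that $\delta\le c_0/(4L)$. This choice depends on neither $\alpha_p$ nor $\kappa$, and it gives $L\delta\le1/4$.

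For $u\in\mathcal S$, let $\Omega_\omega$ be the event that some $u'\in\mathcal C$ within distance $\sqrt N$ of $u$ has $\rho(u')=0$. We show that its planted failure probability is at most $e^{-M/4}$ when $\kappa$ is small.

By Lemma 1(c), $\mathrm{vol}\,\mathcal B_u\ge\frac34(2\pi)^{N/2}$. The Blaschke–Santaló inequality bounds the product of the volumes of $\mathcal B_u$ and its polar by $(2\pi e/N)^N$. For a unit vector $z\in\mathbb R^M$, the vector $X_T^Tz$ has planted density at most $(c\theta)^{-1/2}(2\pi)^{-N/2}$. Therefore, for $a>0$,

$$\mathrm P_\omega\Big(\max_{\Delta\in\mathcal B_u}z\cdot X\Delta\le aN\Big)\le(Ca)^N .$$

Under (D3), this maximum is $CN$-Lipschitz in $z$. Take a net of the unit sphere with mesh $ca$. It follows that $X\mathcal B_u$ contains the ball of radius $aN/2$, and (D3) holds, except with probability

$$(C/a)^M(Ca)^N+2e^{-M/2}.$$

Since $\alpha_p>1$, this is at most $e^{-M/4}$ for a sufficiently small $a=a(\alpha_p)$.

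Put $\zeta=\sqrt\kappa$. For $\Delta\in\zeta\mathcal B_u$, Lemma 1(c) and (D3) give

$$|\rho(u)-X\chi(\Delta)|\le C\kappa N\le\zeta aN/2,$$

provided $\kappa$ is small in terms of $a$. The set-valued map

$$\Delta\mapsto\{\Delta'\in\zeta\mathcal B_u:X\Delta'=\rho(u)-X\chi(\Delta)\}$$

thus has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. For this $\Delta$, the point $u'=u+\Delta+\chi(\Delta)$ lies in $\mathcal C$ and has zero residual, so $\Omega_\omega$ occurs.

By Lemma 6, with high probability there is an interpolator $b\in\mathcal C$ with $|b|^2\le9A/\theta$. Hence $\|\hat b\|_*\le\sqrt r\,|b|\le C\sqrt d$. The error $v=\hat b-\beta$ therefore satisfies

$$\|v\|_*\le C\sqrt d,\qquad|Xv|=|\boldsymbol\varepsilon|\le2\sigma\sqrt M .$$

Since $\alpha_p\le2$, the unit matrices with nuclear norm at most $c\sqrt d$ have Gaussian width at most $\sqrt M/4$, for a small constant $c$. By Gordon's escape theorem [20], with high probability $X$ maps each of them to a vector of length at least $\sqrt M/2$.

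If $\|v\|_*\le c\sqrt d\,|v|$, this gives $|v|\le4\sigma$. Otherwise $|v|\le C/c$. In both cases, $\mathcal E_{\rm test}(\hat b)=\sigma^2+|v|^2$ is bounded independently of $\alpha_p$. ∎
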